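\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Stability and divergence of the mixture Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixture Kalman filter is a particle algorithm for switching linear Gaussian models, with potential functions that depend on the whole past of the switching process. We study its long-time error for data generated by the model, assuming finitely many modes, positive transition probabilities, and uniform observability and controllability. The error is governed by the Lyapunov exponent $\chi$ of the part of the state on which the switching acts. If $\chi<0$, the expected error on bounded test functions is $O(N^{-1/2})$ uniformly in time, for both the bootstrap and the fully adapted algorithm with $N$ particles. If $\chi\geq0$, the bootstrap error on the posterior mean of the state and noise-free output is not tight, whatever $N$. For Lebesgue almost every choice of the system matrices, the fully adapted algorithm has the time-uniform rate $N^{-1/2}$ even when the signal explodes, while the bootstrap algorithm either has this rate or has, for every $N$, a time-averaged error that tends to its largest possible value.
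\end{abstract}

\section{Introduction}

In a switching linear Gaussian model, the coefficients of a linear state-space model are selected by a hidden Markov chain $(\Lambda_n)$. The optimal filter is a mixture of Kalman filters, one for each trajectory of this chain. The mixture Kalman filter \citep{ChenLiu,DouGodAnd,DouGorKri} replaces these exponentially many trajectories by $N$ particles. It is the basic example of a Rao-Blackwellised particle filter, and it is meant to run indefinitely, often on signals that are not stationary. One would therefore like to know for which models its error stays small at all times.

Time-uniform estimates for particle filters are classical under strong mixing conditions \citep{DelGui,LeGOud,delMoral:book}. Without such conditions, \citet{vanHandel} proves consistency of time averages, and \citet{Whiteley} and \citet{DouMouOls} control the asymptotic variance. Recently, \citet{DelGerJas} obtained the time-uniform rate $N^{-1/2}$ for time-homogeneous Feynman-Kac models on non-compact spaces, and \citet{DelGer} obtained bounds that grow logarithmically with the horizon for possibly unstable signals, under a uniform compatibility condition on the observations. The quantitative results among these rely on a minorisation of the Markov kernel. This is not available for the mixture Kalman filter, whose particles carry a mean and a covariance that are updated deterministically.

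The closest work is that of \citet{ChoDelRub}, who treat the algorithm as a Feynman-Kac model with path-dependent potentials. They consider a univariate model in which every mode is contracting, and prove a time-uniform bound with a rate slower than $N^{-1/2}$. They assume that the observations are bounded, and that the Kalman filters forget their past quickly compared with a constant that grows exponentially with this bound. Data generated by the model are almost surely unbounded, and they leave more general conditions as an open question.

In this paper, we consider data generated by the model, in any dimension. We assume that $(\Lambda_n)$ has finitely many states and positive transition probabilities, and that the system is observable and controllable along every sequence of modes. We study the bootstrap algorithm, as in \citet{ChoDelRub}, and the fully adapted algorithm \citep{PitShe}. The relevant parameter is the Lyapunov exponent $\chi$ of the dynamics, modulo the directions that the switching does not affect. When $\chi<0$, both algorithms converge at the rate $N^{-1/2}$, uniformly in time and on average over the observations. This covers non-stationary tracking models, models with expanding modes, and signals whose stationary law has no mean. When $\chi\geq0$, the bootstrap error on the posterior mean of the state and noise-free output is not bounded in probability, for any $N$. Thus $\chi<0$ is necessary and sufficient for the stability of these bootstrap estimates.

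For Lebesgue almost every system with $\chi>0$, the two algorithms behave in opposite ways. The fully adapted filter still converges at the rate $N^{-1/2}$, uniformly in time, on bounded test functions. The bootstrap filter loses the signal for every $N$: its time-averaged error tends to the largest possible value. The choice of proposal, which is usually discussed in terms of variance \citep[e.g.][]{JohDou}, therefore decides whether the algorithm is uniformly consistent at all. In particular, for almost every system, the fully adapted filter needs no stability assumption on the signal.

Our proofs do not truncate the potentials. We first bound the sampling error over a time interval by a sum of maximal likelihood ratios. These ratios are unbounded, but their expectations are controlled by Gaussian integrals. When $\chi<0$, we then cut time at random instants at which all trajectories have comparable futures. When $\chi>0$, we show that the adapted particles lock onto the true modes, whereas the bootstrap particles occasionally all miss them. An algebraic argument shows that, generically, later choices cannot keep repairing such misses.

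Section \ref{sec:model} describes the model and the algorithms. Section \ref{sec:kalman} compares Kalman filters run along different trajectories. Section \ref{sec:local} bounds the sampling error over a time interval, and Section \ref{sec:prop} propagates it when $\chi<0$. Section \ref{sec:adapted} treats the adapted filter when $\chi>0$, and Section \ref{sec:div} the divergence of the bootstrap filter. Section \ref{sec:main} states the main theorem and its consequence for almost every system. Section \ref{sec:applis} gives examples.

\section{Model and notations}\label{sec:model}

Let $(\Lambda_n)_{n\geq0}$ be a Markov chain on a finite set $E$ of at least two modes, with initial law $\zeta$ and transition matrix $Q$. For $n\geq1$, let
\[
X_n=A_{\Lambda_n}X_{n-1}+a_{\Lambda_n}+B_{\Lambda_n}W_n,\qquad
Y_n=H_{\Lambda_n}X_n+\Omega_{\Lambda_n}^{1/2}V_n .
\]
Here $X_n\in\RR^d$, the matrices $\Omega_\ell$ are positive definite, $W_n$ and $V_n$ are standard Gaussian vectors of any positive dimensions, and $X_0\sim\mathcal N(m_0,P_0)$ with $P_0\geq0$. The chain, $X_0$ and the noise vectors are independent. We write $\lambda_{k:n}=(\lambda_k,\ldots,\lambda_n)$. For a word $u\in E^T$, of length $|u|=T$, we set
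\[
A_u=A_{u_T}\cdots A_{u_1},\qquad \mathcal O_ux=(H_{u_j}A_{u_{2:j}}x)_{1\leq j\leq T},
\]
an empty product being the identity. The next two assumptions are in force in Sections \ref{sec:kalman} to \ref{sec:div}.

\begin{hypothesis}\label{H1}
There is $\varepsilon>0$ such that $Q(\ell,\ell')\geq\varepsilon$ for all $\ell,\ell'\in E$.
\end{hypothesis}

\begin{hypothesis}\label{H2}
There is $L\geq1$ such that, for all $u\in E^L$, the map $\mathcal O_u$ is injective and the columns of the matrices $A_{u_{j+1:L}}B_{u_j}$, $1\leq j\leq L$, together span $\RR^d$.
\end{hypothesis}

Let $J_\ell x=(A_\ell x,H_\ell A_\ell x)$, and let $U$ be the largest subspace that is invariant under every $A_\ell$ and on which the maps $J_\ell$ coincide. Denote by $\bar x$ the class of $x$ in the Euclidean quotient $\RR^d/U$, and by $\bar A_\ell$ the map induced by $A_\ell$. We define
\[
\chi=\lim_{n\to\infty}\frac1n\log\|\bar A_{\Lambda_{1:n}}\|\in[-\infty,\infty),
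\]
with $\chi=-\infty$ if $U=\RR^d$. The law of $(\Lambda_n)$ is at most $\varepsilon^{-1}$ times the law of the stationary chain. Hence, by the subadditive ergodic theorem, the limit exists almost surely and is a constant that does not depend on $\zeta$.

The following assumption is used only when $\chi>0$. Its second part is a discernibility condition of the kind studied for noise-free systems by \citet{BabEge}.

\begin{hypothesis}\label{H3}
The $A_\ell$ are invertible and have no common invariant subspace other than $\{0\}$ and $\RR^d$. There is $T_0\geq2$ such that $\mathrm{Im}\,\mathcal O_u\not\subset\mathrm{Im}\,\mathcal O_w$ whenever $u,w\in E^{T_0}$ have different last letters.
\end{hypothesis}

Considering words that differ only in their last letter, one sees that the matrices $H_\ell A_\ell$ are then pairwise distinct, so that $U=\{0\}$.

The Kalman filter along a path $\lambda_{0:n}$ is given by the following recursion, in which the coefficients are those of mode $\lambda_n$:
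\begin{align*}
P_n^-&=AP_{n-1}A^\top+BB^\top,&\Sigma_n&=HP_n^-H^\top+\Omega,\\
K_n&=P_n^-H^\top\Sigma_n^{-1},&\iota_n&=Y_n-H(Am_{n-1}+a),\\
P_n&=(I-K_nH)P_n^-,&m_n&=Am_{n-1}+a+K_n\iota_n .
\end{align*}
We also set $F_n=(I-K_nH)A$ and $e_n=X_n-m_n$. All these quantities are functions of the path, and a prime refers to a second path $\lambda'$. The potential $\Psi_n(\lambda_{0:n})$ is the density of $\mathcal N(0,\Sigma_n)$ at $\iota_n$. For $k\leq n$, a function $f$ on $E^{n+1}$ and a probability measure $\mu$ on $E^{k+1}$, let
\begin{equation}\label{eq:G}
G_{k,n}f(\lambda_{0:k})=\sum_{\lambda_{k+1:n}}f(\lambda_{0:n})\prod_{j=k+1}^nQ(\lambda_{j-1},\lambda_j)\Psi_j(\lambda_{0:j}),
\end{equation}
and $R_{k+1:n}\mu(f)=\mu(G_{k,n}f)/\mu(G_{k,n}1)$, with $R_n=R_{n:n}$. Then $\pi_n=R_{1:n}\zeta$ is the law of $\Lambda_{0:n}$ given $Y_{1:n}$.

Let $\bar Q\mu$ be the law of a path drawn from $\mu$ and extended by one step of $Q$. Let $S^N(\mu)$ be the empirical measure of $N$ independent draws from $\mu$, and let $\Psi.\mu(f)=\mu(\Psi f)/\mu(\Psi)$. Both algorithms start from $\pi_0^N=\zeta$:
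\[
\pi_n^N=\Psi_n.S^N(\bar Q\pi^N_{n-1})\quad\text{(bootstrap)},\qquad
\pi_n^N=S^N(R_n\pi_{n-1}^N)\quad\text{(adapted)}.
\]
A particle needs to store only $(\lambda_n,m_n,P_n)$, and a step costs $O(N)$ Kalman updates.

We write $\E_N$ and $\PP_N$ for integration over the particles, with the chain, $X_0$ and all the noise vectors held fixed. The symbols $\E$ and $\PP$ refer to all the randomness. For measurable $g:E\times\RR^d\to[0,1]$, let $f_g(\lambda_{0:n})=\int g(\lambda_n,x)\mathcal N(m_n,P_n)(dx)$. Let $z_n=(m_n,H_{\lambda_n}m_n)$. We study the two errors
\[
\err_{n,N}=\sup_g\E_N|\pi_n^N(f_g)-\pi_n(f_g)|,\qquad
\Delta_{n,N}=|\pi_n^N(z_n)-\pi_n(z_n)|.
\]
The first concerns the filtering law of $(\Lambda_n,X_n)$; it is a function of $Y_{1:n}$ with values in $[0,1]$. The second is the Monte Carlo error on the posterior mean of $(X_n,H_{\Lambda_n}X_n)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the model, but never on time, on $N$, or on the path.

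\section{Contraction properties of the Kalman filters}\label{sec:kalman}

The first lemma is classical \citep[see e.g.][]{AndMoo}. We include a proof because we need constants that are uniform over paths. Two paths are said to agree after $k$ if $\lambda_j=\lambda_j'$ for $j>k$. For $n\geq L$ and $u\in E^L$, let
\[
\hat x_n(u)=A_{u_{2:L}}\mathcal O_u^+Y_{n-L+1:n},
\]
where $\mathcal O_u^+$ is a left inverse of $\mathcal O_u$. Given the chain, $X_n-\hat x_n(\Lambda_{n-L+1:n})$ is Gaussian, with bounded mean and covariance.

\begin{lem}\label{lem:kalman}
There is $\tau\in(0,1)$ such that, along every path, $P_n\leq CI$ for all $n$, $P_n\geq cI$ for $n\geq L$, and $\|F_n\cdots F_{k+1}\|\leq C\tau^{n-k}$. If two paths agree after $k$, then
\begin{equation}\label{eq:riccati}
P_n-P_n'=F_n\cdots F_{k+1}(P_k-P_k')(F_n'\cdots F'_{k+1})^\top .
\end{equation}
\end{lem}

\begin{proof}
Consider the linear model obtained by fixing the modes to be the given path. The upper bound holds because $m_n$ is a better estimator than $\hat x_n(\lambda_{n-L+1:n})$, and there are finitely many paths with $n<L$.

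For $n\geq L$, let $\tilde X$ and $\tilde Y$ be the contributions of the last $L$ noise terms to $X_n$ and $Y_{n-L+1:n}$. With $F=F_n\cdots F_{n-L+1}$, one has $e_n=Fe_{n-L}+\tilde X-\tilde K\tilde Y$ for some matrix $\tilde K$. The vector $(\tilde X,\tilde Y)$ is independent of $e_{n-L}$. Its covariance takes finitely many values, all positive definite by Hypothesis \ref{H2} and the positivity of the $\Omega_\ell$. Hence $P_n\geq FP_{n-L}F^\top+cI$. This gives the lower bound, and $FP_{n-L}F^\top\leq(1-c)P_n$ for a smaller $c$. Iterating this inequality, and using that the $F_j$ are bounded, gives the exponential decay.

If $\lambda_n=\lambda_n'$, the relation $P_nH^\top=K_n\Omega$ gives $P_n-P_n'=(I-K_nH)(P_n^--P_n'^-)(I-K_n'H)^\top$, and \eqref{eq:riccati} follows by induction.
\end{proof}

Let $\eta_n=1+|W_n|+|V_n|$, $M_0=1+|\bar X_0|+|X_0-m_0|$, and
\[
M_n=\tau M_{n-1}+|\bar X_n|+\eta_n .
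\]
Note that $1\leq M_n\leq C\eta_nM_{n-1}$.

\begin{lem}\label{lem:memory}
Along every path, $|e_n|+|\iota_n|\leq CM_n$. If two paths agree after $k<n$, then
\begin{gather}
|m_n-m_n'|+\|P_n-P_n'\|\leq C\tau^{n-k}\Bigl(M_k+\sum_{j=k+1}^n|\iota_j'|\Bigr),\label{eq:mem1}\\
|\log\Psi_n-\log\Psi_n'|\leq C\tau^{n-k}\Bigl(\sum_{j=k}^nM_j\Bigr)^2.\label{eq:mem2}
\end{gather}
\end{lem}

\begin{proof}
By the model equations,
\begin{equation}\label{eq:J}
(e_n+K_n\iota_n,\ \iota_n)=J_{\lambda_n}e_{n-1}+(J_{\Lambda_n}-J_{\lambda_n})X_{n-1}+O(\eta_n).
\end{equation}
The middle term depends on $X_{n-1}$ only through $\bar X_{n-1}$. Thus $e_n=F_ne_{n-1}+O(|\bar X_{n-1}|+\eta_n)$, and the first claim follows from Lemma \ref{lem:kalman}.

For $j>k$, one has $m_j-m_j'=F_j(m_{j-1}-m_{j-1}')+(K_j-K_j')\iota_j'$. By \eqref{eq:riccati}, the differences of $P_j$, $K_j$ and $\Sigma_j$ between the two paths are $O(\tau^{j-k})$. Since $|m_k-m_k'|\leq CM_k$, this proves \eqref{eq:mem1}. Finally, \eqref{eq:mem2} follows from the form of the Gaussian density and from $|\iota_n-\iota_n'|\leq C|m_{n-1}-m_{n-1}'|$.
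\end{proof}

Both errors can be reduced to a single one. For $n\geq L$, let $\mathcal A_n$ be the set of $f:E^{n+1}\to[0,1]$ such that
\[
|f(\lambda)-f(\lambda')|\leq|m_n-m_n'|+\|P_n-P_n'\|\quad\text{whenever }\lambda_n=\lambda_n' .
\]
For $n<L$, let $\mathcal A_n$ contain all functions with values in $[0,1]$. Put $\err^*_{n,N}=\sup_{f\in\mathcal A_n}\E_N|\pi_n^N(f)-\pi_n(f)|$. The law $\mathcal N(m,P)$ is Lipschitz in $(m,P)$ for the total variation norm on $\{cI\leq P\leq CI\}$, so $cf_g\in\mathcal A_n$. Also
\begin{equation}\label{eq:z}
(X_n,Y_n)-z_n=(e_n,\ \Omega_{\lambda_n}\Sigma_n^{-1}\iota_n).
\end{equation}
Each coordinate of this vector, multiplied by $c/M_n$ and increased by $1/2$, therefore belongs to $\mathcal A_n$. Hence
\begin{equation}\label{eq:reduce}
\err_{n,N}\leq C\err^*_{n,N},\qquad \E_N\Delta_{n,N}\leq CM_n\err^*_{n,N}.
\end{equation}

\section{Local error induced by sampling}\label{sec:local}

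In this section, $\chi$ is arbitrary. Start either algorithm at time $t$ from a probability measure $\nu$. Denote its particles by $\xi_k^i$ and its output by $\nu_k^N$. Let $Z_t^N=1$ and
\[
Z_k^N=Z_{k-1}^N\,\frac1N\sum_{i=1}^N\psi_k(\xi_k^i),
\]
where $\psi_k=\Psi_k$ for the bootstrap filter, and $\psi_k$ is the constant $\nu_{k-1}^N(G_{k-1,k}1)$ for the adapted filter. The martingale used below is standard \citep[Chapter 7]{delMoral:book}. We estimate its entropy, which gives an additive bound with no particle estimate in a denominator.

\begin{lem}\label{lem:entropy}
For $f\geq0$ on $E^{n+1}$, let $I=\nu(G_{t,n}f)$, $I^N=Z_n^N\nu_n^N(f)$, and
\[
\sigma=\frac1{\varepsilon N}\sum_{k=t}^n\nu(G_{t,k}1)\,\|G_{k,n}f\|_\infty .
\]
Then $\E_NI^N=I$ and $\E_N|I^N-I|\leq\sqrt{2I\sigma}$. If $I>0$, then $\PP_N(I^N\leq2I/3)\leq16\sigma/I$.
\end{lem}

\begin{proof}
Let $I_k=Z_k^N\nu_k^N(G_{k,n}f)$. Given the particles up to time $k-1$, $I_k$ is the average of the $N$ independent variables $Z_{k-1}^N\psi_k(\xi_k^i)G_{k,n}f(\xi_k^i)$, which have mean $I_{k-1}$. This proves unbiasedness, and in particular $\E_NZ_k^N=\nu(G_{t,k}1)$.

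For the adapted filter, these variables are at most $b_k=Z_k^N\|G_{k,n}f\|_\infty$. For the bootstrap filter, they are at most $b_k=\varepsilon^{-1}Z_{k-1}^N\|G_{k-1,n}f\|_\infty$, by Hypothesis \ref{H1}. In both cases $b_k$ is determined by the particles up to time $k-1$, and the conditional variance of $I_k$ is at most $b_kI_{k-1}/N$. Since $x\log(x/y)\leq x(x-y)/y$, and $I_k=0$ when $I_{k-1}=0$, we get
\[
\E_N(I_k\log I_k)-\E_N(I_{k-1}\log I_{k-1})\leq\E_N(b_k)/N .
\]
We may assume $I>0$. Summing over $k$ gives $\E_N\phi(I^N/I)\leq\sigma/I$, where $\phi(x)=x\log x-x+1\geq0$. The two bounds follow from Pinsker's inequality, and from the fact that $\phi\geq1/16$ on $[0,2/3]$.
\end{proof}

The supremum over all paths in $\sigma$ can be large, so we sort paths according to their fit to the recent observations. Let $\Upsilon_k(\lambda_{0:k})=\min_{u\in E^L}|m_k(\lambda_{0:k})-\hat x_k(u)|$ for $k\geq L$, and $\Upsilon_k=0$ for $k<L$. Define $\Upsilon_{t,n}=\max_{t\leq k\leq n}\Upsilon_k$ and
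\[
q_{t,n}(r)=\pi_n(\Upsilon_{t,n}\geq r),\qquad
\mathcal S_{t,n}(r)=\sum_{k=t}^n\frac{\|\ind\{\Upsilon_k\leq r\}\,G_{k,n}1\|_\infty}{\pi_k(G_{k,n}1)} .
\]
Since $\pi_t(G_{t,n}1)=\pi_t(G_{t,k}1)\pi_k(G_{k,n}1)$, one has
\begin{equation}\label{eq:sigma}
\frac{\sigma}{\nu(G_{t,n}1)}\leq\frac{\mathcal S_{t,n}(r)}{\varepsilon N}
\quad\text{if }\nu=\pi_t\text{ and }0\leq f\leq\ind\{\Upsilon_{t,n}\leq r\}.
\end{equation}
The conditional expectation of each term of $\mathcal S_{t,n}$ is the integral of a maximised likelihood, as in universal coding \citep{Shtarkov}.

\begin{lem}\label{lem:shtarkov}
One has $\E q_{t,n}(r)\leq C(n-t+1)e^{-r}$ for all real $r$, and $\E\mathcal S_{t,n}(r)\leq C(n-t+1)r^d$ for $r\geq1$.
\end{lem}

\begin{proof}
The first expectation is $\PP(\Upsilon_{t,n}(\Lambda_{0:n})\geq r)$. Along the true path, $\Upsilon_k\leq|e_k|+|X_k-\hat x_k(\Lambda_{k-L+1:k})|$ for $k\geq L$, and both terms have uniform Gaussian tails. A union bound proves the first claim.

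The denominator $\pi_k(G_{k,n}1)$ is the density of $Y_{k+1:n}$ given $Y_{1:k}$. For $k<n$, the conditional expectation of the $k$-th term of $\mathcal S_{t,n}(r)$ given $Y_{1:k}$ is therefore
\begin{equation}\label{eq:maxlik}
\int\max_{\lambda_{0:k}}\ \ind\{\Upsilon_k\leq r\}\,p(y_{k+1:n}\mid\lambda_{0:k},Y_{1:k})\,dy_{k+1:n}.
\end{equation}
For $k<L$, this is at most $|E|^L$. For $k\geq L$ and $\Upsilon_k\leq r$, Lemma \ref{lem:kalman} shows that the density of $\mathcal N(m_k,P_k)$ is at most
\[
\bar p(x)=C\sum_{u\in E^L}\exp\bigl[-c\{(|x-\hat x_k(u)|-r)^+\}^2\bigr].
\]
The integrand in \eqref{eq:maxlik} is thus at most $\sum_\ell\int\bar p(x)\,p(y_{k+1:n}\mid X_k=x,\Lambda_k=\ell)\,dx$. Its integral is $|E|\int\bar p\leq Cr^d$. The term $k=n$ is at most one.
\end{proof}

\section{Propagation of the sampling error}\label{sec:prop}

In this section, $\chi<0$. Let $\mathcal F_k$ be generated by $X_0$, $\Lambda_{0:k}$, $W_{1:k}$ and $V_{1:k}$.

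\begin{lem}\label{lem:drift}
There are $s\in(0,1]$ and $\rho\in(0,1)$ such that $\E(M_{k+j}^s\mid\mathcal F_k)\leq C(1+\rho^jM_k^s)$ for all $k,j\geq0$. In particular, $\sup_n\E M_n^s<\infty$.
\end{lem}

\begin{proof}
By Fatou's lemma, there is $T$ such that $\E(\log\|\bar A_{\Lambda_{1:T}}\|\mid\Lambda_0=\ell)<0$ for all $\ell$. These expectations are finite sums, so $\E(\|\bar A_{\Lambda_{1:T}}\|^s\mid\Lambda_0=\ell)<1$ for all $\ell$ when $s$ is small. By submultiplicativity, $\E(\|\bar A_{\Lambda_{k+1:k+j}}\|^s\mid\mathcal F_k)\leq C\rho^j$ for some $\rho<1$. Expanding the recursion for $\bar X$ and using $(x+y)^s\leq x^s+y^s$, we get $\E(|\bar X_{k+j}|^s\mid\mathcal F_k)\leq C(1+\rho^j|\bar X_k|^s)$. The same expansion for $M$ gives the result, with a larger $\rho$.
\end{proof}

Fix $\theta>1$ such that $\beta=\tau\theta^2<1$ and $\rho\theta^s\leq1$. Given $\kappa\geq1$, call a time $t$ \emph{regular} if $t=0$, or if $M_{t+j}\leq\kappa\theta^j$ for all $j\geq0$. Regular times depend on the future of the signal, but they are deterministic under $\PP_N$.

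\begin{lem}\label{lem:regular}
For $\kappa$ large enough, and all $k,l\geq0$, the probability that $(k,k+l]$ contains no regular time is at most $Ce^{-c\sqrt l}$.
\end{lem}

\begin{proof}
Let $b=\lfloor\sqrt{l/2}\rfloor$, $k_i=k+2ib$ and $t_i=k_i+b$. For $0\leq i<b$, let
\[
\mathcal G_i=\{M_{t_i+j}\leq\kappa\theta^j\text{ for }0\leq j\leq b\}\in\mathcal F_{k_{i+1}} .
\]
On $\{M_{k_i}\leq\theta^b\}$, Lemma \ref{lem:drift} gives $\PP(\mathcal G_i^c\mid\mathcal F_{k_i})\leq C\kappa^{-s}\sum_j\theta^{-sj}$, which is at most $1/2$ for $\kappa$ large. Thus the probability that no $\mathcal G_i$ occurs is at most $2^{-b}+Cb\theta^{-sb}$. If $\mathcal G_i$ occurs and $t_i$ is not regular, then $M_{t_i+j}>\theta^j$ for some $j>b$. By Markov's inequality, this happens for some $i$ with probability at most $Cb\theta^{-sb}$.
\end{proof}

We fix such a $\kappa$. If $t$ is regular and two paths agree after $t$, Lemma \ref{lem:memory} gives $|m_t-m_t'|\leq C$ and, for $n>t$,
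\begin{equation}\label{eq:reg}
|m_n-m_n'|+\|P_n-P_n'\|+|\log\Psi_n-\log\Psi_n'|\leq C\beta^{n-t}.
\end{equation}
For $t=0$ the left-hand side vanishes. By \eqref{eq:reg} and Hypothesis \ref{H1}, changing $\lambda_{0:t}$ multiplies the product in \eqref{eq:G}, with $k=t$, by at most a constant $D$. Consequently, for $t$ regular, $n\geq t$, all probability measures $\nu,\nu'$, and every $f\geq0$ that depends only on $\lambda_{t+1:n}$,
\begin{equation}\label{eq:D}
\nu(G_{t,n}1)\leq D\nu'(G_{t,n}1),\qquad R_{t+1:n}\nu(f)\leq D^2R_{t+1:n}\nu'(f).
\end{equation}

Let $\omega_{k,n}$ be the largest oscillation of $h_k=G_{k,n}f/G_{k,n}1$ over $f\in\mathcal A_n$. The next proof applies at regular times an argument that goes back to \citet{DoeFor}. Favourable observation times are used in a related way by \citet{DouForMouPri}.

\begin{lem}\label{lem:forget}
One has $\E\omega_{k,n}\leq C\exp\{-c(n-k)^{1/4}\}$.
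\end{lem}

\begin{proof}
For $t<t'\leq n$, $h_t(\lambda)$ is the average of $h_{t'}$ under $R_{t+1:n}\delta_\lambda$. Hence $\omega_{t,n}\leq\omega_{t',n}\leq1$.

Let $t$ be regular, and let $\lambda_{0:t'}$ and $\lambda'_{0:t'}$ agree after $t$. By \eqref{eq:reg}, for any common continuation up to time $n$, the two log-weights in $G_{t',n}$ differ by at most $C\beta^{t'-t}$, and so do the two values of $f$. Thus $|h_{t'}(\lambda)-h_{t'}(\lambda')|\leq C\beta^{t'-t}$. By \eqref{eq:D}, the continuations of any two paths from time $t$ can be coupled so as to coincide with probability at least $D^{-2}$. Therefore
\[
\omega_{t,n}\leq(1-D^{-2})\omega_{t',n}+C\beta^{t'-t}.
\]
Let $l=\lfloor\sqrt{(n-k)/2}\rfloor$. Except with probability $Cle^{-c\sqrt l}$, each interval $(k+2il,k+(2i+1)l]$, $0\leq i<l$, contains a regular time. Applying the last inequality at these times, with $t'=k+2(i+1)l$, gives $\omega_{k,n}\leq(1-D^{-2})^l+C\beta^l$.
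\end{proof}

\begin{lem}\label{lem:stable}
There are random variables $\Xi_n$ such that, for both algorithms and all $n,N$, $\err^*_{n,N}\leq\Xi_n/\sqrt N$. They satisfy $\sup_n\E\Xi_n^p<\infty$ for every $p\in[1,2)$.
\end{lem}

\begin{proof}
Cut $(0,n]$ at the regular times into blocks $(t,t']$. Thus $t$ is regular, and $t'$ is regular or equal to $n$. For $f\in\mathcal A_n$,
\[
\pi_n^N(f)-\pi_n(f)=\sum_{\text{blocks}}\bigl\{R_{t'+1:n}\pi^N_{t'}(f)-R_{t+1:n}\pi^N_t(f)\bigr\}.
\]
Fix a block and condition on the particles up to time $t$. Put $\nu=\pi_t^N$ and $\mu=R_{t+1:t'}\nu$. The corresponding term equals
\[
\frac{\pi_{t'}^N\bigl(G_{t',n}1\cdot\{h_{t'}-R_{t'+1:n}\mu(f)\}\bigr)}{\pi_{t'}^N(G_{t',n}1)} .
\]
By \eqref{eq:D}, its modulus is at most $D\omega_{t',n}|\pi^N_{t'}(\varphi)|$, for a function $\varphi$ that is fixed under our conditioning, with $|\varphi|\leq1$ and $\mu(\varphi)=0$. With $\bar Z=Z_{t'}^N/\nu(G_{t,t'}1)$,
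\[
|\pi_{t'}^N(\varphi)|\leq\sum_{\tilde f\in\{\varphi^+,\varphi^-,1\}}|\bar Z\pi^N_{t'}(\tilde f)-\mu(\tilde f)|.
\]

We apply Lemma \ref{lem:entropy} on $(t,t']$ to each function $\tilde f\,\ind\{r-1\leq\Upsilon_{t,t'}<r\}$, $r=1,2,\ldots$ By \eqref{eq:D}, the bound \eqref{eq:sigma} holds for the present $\nu$ with an extra factor $D^2$. Since $t$ is regular, changing $\lambda_{0:t}$ changes $\Upsilon_{t,t'}$ by at most a constant $C_1$. Applying \eqref{eq:D} to the set of continuations for which some past gives $\Upsilon_{t,t'}\geq r-1$, we get
\[
\mu(\Upsilon_{t,t'}\geq r-1)\leq D^2q_{t,t'}(r-1-C_1).
\]
The conditional expectation of $|\pi^N_{t'}(\varphi)|$ is therefore at most $C\mathcal B_{t,t'}/\sqrt N$, where
\[
\mathcal B_{t,t'}=\sum_{r\geq1}\{q_{t,t'}(r-1-C_1)\,\mathcal S_{t,t'}(r)\}^{1/2}.
\]
This quantity does not depend on the particles, so we may take
\[
\Xi_n=C\sum_{0\leq t<t'\leq n}\ind\{(t,t']\text{ is a block}\}\,\omega_{t',n}\mathcal B_{t,t'} .
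\]

Let $p<p'<2$. As $0\leq q\leq1$, H\"older's inequality gives $\|\sqrt{q\mathcal S}\|_{p'}\leq(\E\mathcal S)^{1/2}(\E q)^{1/p'-1/2}$. By Lemma \ref{lem:shtarkov}, $\|\mathcal B_{t,t'}\|_{p'}\leq C(t'-t)$ for deterministic $t<t'$. A second application of H\"older's inequality, with Lemmas \ref{lem:regular} and \ref{lem:forget}, yields
\[
\|\Xi_n\|_p\leq C\sum_{t<t'\leq n}(t'-t)\exp\{-c(t'-t)^{1/2}-c(n-t')^{1/4}\},
\]
where the constants depend on $p$. This sum is bounded in $n$.
\end{proof}

\section{Stability of the adapted filter for explosive signals}\label{sec:adapted}

In this section, $\chi>0$ and Hypothesis \ref{H3} holds. The signal then grows in every direction, and its growth reveals the modes.

\begin{lem}\label{lem:growth}
There is $\alpha>0$ such that $\PP(|v^\top X_n|\leq e^{\alpha n})\leq Ce^{-\alpha n}$ for every unit vector $v$. There are estimators $\hat\Lambda_n$, functions of $Y_{1:n}$, such that $\PP(\hat\Lambda_n\neq\Lambda_n)\leq Ce^{-cn}$.
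\end{lem}

\begin{proof}
Let $(\ell_n)$ be the time reversal of the stationary chain. Its transition probabilities are at least $\varepsilon^2$. The products $\mathcal T_n=A_{\ell_n}^\top\cdots A_{\ell_1}^\top$ have top exponent $\chi$. By the theorem of \citet{Oseledets}, almost surely $n^{-1}\log|\mathcal T_nv|$ converges for all $v\neq0$, and the vectors with limit less than $\chi$ form, with $0$, a proper subspace $\mathcal V$.

We first show that a fixed $v\neq0$ is almost surely outside $\mathcal V$. For independent matrices, this is due to \citet{FurKif}. Let $p(v,\ell)=\PP(v\notin\mathcal V\mid\ell_0=\ell)$. Then $p(v,\ell)\leq\varepsilon^{-2}p(v,\ell')$, and $p(\mathcal T_nv,\ell_n)$ is a martingale that converges to $\ind\{v\notin\mathcal V\}$. These two facts give $p(A_u^\top v,\ell)\leq Cp(v,\ell)$ for $|u|<d$. By irreducibility, the vectors $A_u^\top v$, $|u|<d$, span $\RR^d$, so one of them is outside $\mathcal V$. Hence $p(v,\ell)\geq c$ for all $v\neq0$ and all $\ell$, and the limit of the martingale must be one.

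By bounded convergence, $\E(\log|\mathcal T_nv|\mid\ell_0=\ell)\to\infty$. By compactness of the sphere, there is a bounded measurable integer $T(v,\ell)$ such that this expectation is at least one for $|v|=1$ and $n=T(v,\ell)$. Cut time into consecutive blocks, with lengths chosen by this rule from the current direction and mode. Over each block, $\log|\mathcal T_nv|$ has a bounded increment with conditional mean at least one. Azuma's inequality and a union bound over the number of blocks give $\PP(|\mathcal T_nv|\leq e^{cn})\leq Ce^{-cn}$.

Given the chain, $v^\top X_n$ is Gaussian with variance at least $c|A_{\Lambda_{L+1:n}}^\top v|^2$, by Hypothesis \ref{H2}. For the stationary chain, $A^\top_{\Lambda_{L+1:n}}$ has the law of $\mathcal T_{n-L}$. This proves the first claim.

Finally, let $\hat\Lambda_n$ be the last letter of a word $w\in E^{T_0}$ that minimises the distance from $Y_{n-T_0+1:n}$ to $\mathrm{Im}\,\mathcal O_w$, and let $u$ be the true word. The distance from $\mathcal O_uX_{n-T_0+1}$ to $\mathrm{Im}\,\mathcal O_w$ is at most $C(\eta_{n-T_0+1}+\cdots+\eta_n)$. If $\hat\Lambda_n\neq\Lambda_n$, Hypothesis \ref{H3} shows that this distance is at least $c|v^\top X_{n-T_0+1}|$ for one of finitely many unit vectors $v$. The second claim now follows from the first.
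\end{proof}

\begin{lem}\label{lem:adapted}
For the adapted filter, $\sup_n\E\err^*_{n,N}\leq C/\sqrt N$.
\end{lem}

\begin{proof}
Let $\mathcal L_{k,n}$ be the set of paths $\lambda_{0:n}$ that agree with $\Lambda_{0:n}$ after $k$. Let $\Theta_{k,n}$ be the maximum over this set of $|m_n(\lambda)-m_n(\Lambda)|+\|P_n(\lambda)-P_n(\Lambda)\|$. For $j\leq n$, one has $\E\pi_n(\lambda_j\neq\Lambda_j)\leq2\PP(\hat\Lambda_j\neq\Lambda_j)$. Also $\E M_k\leq C^{k+1}$, and the innovations along the true path have bounded moments. By Lemma \ref{lem:growth} and \eqref{eq:mem1}, there is therefore $\delta\in(0,1)$ such that
\begin{equation}\label{eq:lock}
\E\pi_n(\mathcal L_{k,n}^c)\leq Ce^{-ck},\qquad\E\Theta_{k,n}\leq Ce^{-cn}\qquad(k\leq\delta n).
\end{equation}
Taking $k=\lfloor\delta n\rfloor$, we see that $v_n=\sup_{f\in\mathcal A_n}\pi_n(|f-\pi_n(f)|)$ satisfies $\E v_n\leq Ce^{-cn}$. Let $n_0=\lceil C_0\log(N+1)\rceil$ and $k_0=\lfloor\delta n_0\rfloor$, where $C_0$ is a large constant.

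Suppose first that $n\leq n_0$. We use Lemma \ref{lem:entropy} with $t=0$ and $\nu=\zeta$, and put $\bar Z_n=Z_n^N/\zeta(G_{0,n}1)$. If $q_{0,n}(r)\leq1/4$ and $\bar Z_n<1/2$, then $I^N\leq2I/3$ for $f=\ind\{\Upsilon_{0,n}<r\}$. With $r=\lceil\log(N+1)\rceil$, \eqref{eq:sigma} and Lemma \ref{lem:shtarkov} give
\begin{equation}\label{eq:Zsmall}
\PP(\bar Z_n<1/2)\leq C(n+1)(e^{-r}+r^d/N)\leq C/\sqrt N .
\end{equation}
For $f\in\mathcal A_n$ and $\varphi=f-\pi_n(f)$, one has $|\pi_n^N(\varphi)|\leq2|\bar Z_n\pi_n^N(\varphi)|+\ind\{\bar Z_n<1/2\}$. Splitting $\varphi^+$ and $\varphi^-$ according to $\Upsilon_{0,n}$, as in Lemma \ref{lem:stable}, we obtain
\[
\E_N|\bar Z_n\pi_n^N(\varphi)|\leq\frac C{\sqrt N}\sum_{r\geq1}\bigl[\{v_n\wedge q_{0,n}(r-1)\}\,\mathcal S_{0,n}(r)\bigr]^{1/2}.
\]
By the Cauchy-Schwarz inequality, the sum has expectation at most $C(n+1)e^{-cn}$. This settles the case $n\leq n_0$.

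For $j\geq n_0$, let $\mathcal D_j$ be the event that all the particles at time $j$ belong to $\mathcal L_{k_0,j}$. Each particle has weight $1/N$. By Markov's inequality and unbiasedness,
\[
\PP(\mathcal D_{n_0}^c)\leq\PP(\bar Z_{n_0}<1/2)+2N\,\E\pi_{n_0}(\mathcal L^c_{k_0,n_0})\leq C/\sqrt N
\]
when $C_0$ is large. Let $j>n_0$. By \eqref{eq:lock} and Lemma \ref{lem:growth}, outside an event of probability $Ce^{-cj}$ that does not involve the particles,
\[
\Theta_{k_0,j-1}+|e_{j-1}(\Lambda)|+\eta_j\leq j,\qquad
\min_{\ell\neq\ell'}|(H_\ell A_\ell-H_{\ell'}A_{\ell'})X_{j-1}|\geq ce^{\alpha j}.
\]
By \eqref{eq:J}, extending a path of $\mathcal L_{k_0,j-1}$ by $\Lambda_j$ then gives $|\iota_j|\leq Cj$. Extending it by any other mode gives $|\iota_j|\geq ce^{\alpha j}-Cj$. The second potential is thus at most $Ce^{-j}$ times the first, and $R_j\pi^N_{j-1}(\mathcal L_{k_0,j}^c)\leq Ce^{-j}$ on $\mathcal D_{j-1}$. It follows that $\PP(\mathcal D_{j-1}\setminus\mathcal D_j)\leq CNe^{-cj}$. Summing over $j>n_0$ gives $\PP(\mathcal D_n^c)\leq C/\sqrt N$ for all $n>n_0$, when $C_0$ is large. We may assume $n_0\geq L$, and then
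\[
\err^*_{n,N}\leq\PP_N(\mathcal D_n^c)+\pi_n(\mathcal L_{k_0,n}^c)+2\Theta_{k_0,n}.
\]
We conclude with \eqref{eq:lock}.
\end{proof}

\section{Divergence of the bootstrap filter}\label{sec:div}

At every step, all the bootstrap particles draw the same wrong mode with probability at least $\varepsilon^N$. We first examine the size of the resulting error, and then whether the filter recovers from it.

\begin{lem}\label{lem:nottight}
If $\chi\geq0$, then for the bootstrap filter the sequence $(\Delta_{n,N})_{n\geq1}$ is not tight, for any $N$.
\end{lem}

\begin{proof}
We first show that $|\bar X_n|\to\infty$ in probability. Given the chain, $\bar X_n$ is Gaussian. By Hypothesis \ref{H2}, the trace of its covariance is at least
\begin{equation}\label{eq:trace}
c\sum_{0\leq i<\lfloor n/L\rfloor}\|\bar A_{\Lambda_{n-iL+1:n}}\|^2 .
\end{equation}
We use Lemma 3.4 of \citet{BouPic}: if $(\mathsf A_j)_{j\in\mathbb Z}$ is a stationary ergodic sequence of matrices, $\E\log^+\|\mathsf A_0\|<\infty$, and $\mathsf A_0\mathsf A_{-1}\cdots\mathsf A_{-j}\to0$ almost surely, then its top Lyapunov exponent is negative. Take $\mathsf A_j=\bar A_{\Lambda_j}$, for the two-sided stationary chain. The event of convergence to zero contains its shift, so it has probability zero or one. Here it must be zero. The products then fail to tend to zero along multiples of $L$ as well, and \eqref{eq:trace} tends to infinity in probability. So do $|\bar X_n|$ and $M_n$.

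Suppose now that $(\Delta_{n,N})_n$ is tight. We write $O_P(1)$ for variables that are tight in $k$ for fixed $T$ and $N$. The constants $C$ do not depend on $T$. Let $\xi$ be a particle of largest weight at time $k$, and let $w$ be a word. Given the signal, the observations and the particles up to time $k$, all the particles at time $k+|w|$ equal $\xi w$ with probability at least $N^{-N}\varepsilon^{N|w|}$. Hence $z_{k+|w|}(\xi w)-\pi_{k+|w|}(z_{k+|w|})=O_P(1)$. With $n=k+T$, this gives
\begin{equation}\label{eq:allwords}
\max_{w,w'\in E^{T+1}}|z_{n+1}(\xi w)-z_{n+1}(\xi w')|=O_P(1).
\end{equation}

Along $\xi\Lambda_{k+1:n+1}$, the middle term of \eqref{eq:J} vanishes after time $k$. Thus $|e_n|$, $|e_{n+1}|$ and $|\iota_{n+1}|$ are at most $C\tau^TM_k+O_P(1)$. By \eqref{eq:z} and \eqref{eq:allwords}, the same bound holds when the last mode is replaced by any other. Writing $|x|_*=\max_{\ell,\ell'}|(J_\ell-J_{\ell'})x|$, we deduce from \eqref{eq:J} that
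\[
|X_{k+T}|_*\leq C\tau^TM_k+O_P(1).
\]
Apply this with $T+i$ in place of $T$, for $0\leq i\leq d$, and note that $X_{n+i}=A_{\Lambda_{n+1:n+i}}X_n+O_P(1)$. Given $\mathcal F_n$, each value $u$ of $\Lambda_{n+1:n+i}$ has probability at least $\varepsilon^i$. So the same bound holds for $|A_uX_n|_*$, for every word with $|u|\leq d$. The subspaces $\{x:|A_ux|_*=0\text{ for all }|u|\leq i\}$ decrease strictly until they equal $U$. Hence $|\bar x|\leq C\max_{|u|\leq d}|A_ux|_*$, and $|\bar X_{k+T}|\leq C\tau^TM_k+O_P(1)$ for every $T\geq1$.

By the definition of $M$, it follows that $M_{k+T}\leq(1+CT)\tau^TM_k+O_P(1)$. Fix $T$ such that $(1+CT)\tau^T<1/e$. Then $\log(M_{k+T}/M_k)\leq-1$ with probability tending to one. The positive part of this variable is uniformly integrable, because $M_j\leq C\eta_jM_{j-1}$. Thus $\E\log M_{k+T}\leq\E\log M_k-1/2$ for all large $k$, which contradicts $M\geq1$.
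\end{proof}

This lemma allows large errors to be rare. To show that they persist, we must exclude that wrong modes compensate each other exactly. For a nonempty word $w$, let $\Phi_w(P)$ be the covariance obtained by running the Kalman recursion along $w$ from $P\geq0$. Lemma \ref{lem:kalman} holds for any initial covariance, so \eqref{eq:riccati} shows that $\Phi_w^i(P)-\Phi_w^i(P')\to0$ geometrically. Taking $P'=\Phi_w(P)$, we see that $\Phi_w$ has a unique fixed point $P^w$. It is positive definite and attracts every $P\geq0$.

For $w,u\in E^T$, define the matrix $\Gamma_{w,u}(P)$ by $\Gamma_{w,u}(P)x=x_T-\tilde m_T$, where $x_0=\tilde m_0=x$,
\begin{equation}\label{eq:Gamma}
x_j=A_{u_j}x_{j-1},\qquad
\tilde m_j=A_{w_j}\tilde m_{j-1}+K_j(H_{u_j}x_j-H_{w_j}A_{w_j}\tilde m_{j-1}),
\end{equation}
and the $K_j$ are the gains along $w$ started from $P$. This is the noise-free error of a Kalman filter that starts at the true state and follows $w$ while the signal follows $u$.

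\begin{hypothesis}\label{H4}
For all words $w,u$ of equal length with $w_1\neq u_1$, and all nonempty words $w',u'$, the only vector $x$ such that $\Gamma_{w,u}(P^{w'})A_{u'}^jx=0$ for all $j\geq0$ is $x=0$.
\end{hypothesis}

The reduction to periodic words below adapts the Noetherian argument that \citet{BelGhiTuc} use for the dynamical Mordell-Lang problem.

\begin{lem}\label{lem:norepair}
Assume $\chi>0$ and Hypotheses \ref{H3} and \ref{H4}. Almost surely, for every infinite path $\lambda$ and every $r>0$, the set
\[
\mathcal K=\{k:|e_k(\lambda)|\leq r,\ \lambda_{k+1}\neq\Lambda_{k+1}\}
\]
has density zero.
\end{lem}

\begin{proof}
By Lemma \ref{lem:growth} and the Borel-Cantelli lemma, almost surely $\eta_{k+j}/|X_k|\to0$ as $k\to\infty$, for each $j$. Fix such an outcome and a path $\lambda$.

We use the following observation twice. If $\mathcal J\subset\mathbb N$ has positive upper density, there are $T\geq1$, words $w,u\in E^T$, and a subset $\mathcal J'\subset\mathcal J$ of positive upper density, such that
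\begin{equation}\label{eq:pigeon}
k+T\in\mathcal J,\quad\lambda_{k+1:k+T}=w,\quad\Lambda_{k+1:k+T}=u\qquad(k\in\mathcal J').
\end{equation}
Indeed, the elements of $\mathcal J$ followed by a gap longer than $l$ have upper density at most $1/l$, and the others fall into finitely many classes.

The points $y_k=(P_k(\lambda),X_k/|X_k|)$ lie in a compact subset of $\mathcal Y=\{P\geq0\}\times\{|x|=1\}$. Call $Z\subset\mathcal Y$ \emph{algebraic} if it is the common zero set of polynomials in $(P,x)$ that are homogeneous in $x$. By Hilbert's basis theorem, there is no infinite strictly decreasing sequence of such sets. Call $Z$ \emph{recurrent} if it contains all the limit points of $(y_k)_{k\in\mathcal J}$, for some $\mathcal J$ of positive upper density. A recurrent set is nonempty. Note also that $\Phi_w$ and $\Gamma_{w,u}$ are rational in $P$, with denominators that do not vanish on $\{P\geq0\}$.

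Suppose that $\mathcal K$ has positive upper density, and apply \eqref{eq:pigeon} to it. Then $w_1\neq u_1$ and, along the resulting subset, $e_{k+T}=\Gamma_{w,u}(P_k)X_k+o(|X_k|)$. Since $|e_{k+T}|\leq r$, the algebraic set $Z_0=\{(P,x):\Gamma_{w,u}(P)x=0\}$ is recurrent.

Let $Z$ be a minimal recurrent algebraic subset of $Z_0$. Apply \eqref{eq:pigeon} to a set of times that makes $Z$ recurrent, and call the resulting words $w',u'$. Let
\[
\Phi(P,x)=\bigl(\Phi_{w'}(P),\ A_{u'}x/|A_{u'}x|\bigr).
\]
Along the new subset, $y_{k+|u'|}-\Phi(y_k)\to0$. Hence $Z\cap\Phi^{-1}(Z)$ is recurrent, and it is algebraic, as one sees by clearing denominators. By minimality, $\Phi(Z)\subset Z$. Any orbit of $\Phi$ in the closed set $Z$ has a limit point of the form $(P^{w'},x)\in Z$. The orbit of this point stays in $Z_0$, which contradicts Hypothesis \ref{H4}.
\end{proof}

\begin{lem}\label{lem:lost}
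Under the assumptions of Lemma \ref{lem:norepair}, the bootstrap filter satisfies $n^{-1}\sum_{k=1}^n\E\err_{k,N}\to1$ for every $N$.
\end{lem}

\begin{proof}
Fix $r$, and let $p_k=\E\pi_k^N(|e_k|\leq r)$. Let $\mathcal D_k$ be the event that every particle at time $k+1$ satisfies $|e_k|\leq r$ and $\lambda_{k+1}\neq\Lambda_{k+1}$. By the definition of the algorithm and Jensen's inequality, $\PP(\mathcal D_k)\geq(\varepsilon p_k)^N$. By K\"onig's lemma, there is an infinite path whose initial segments are all particles. Lemma \ref{lem:norepair}, applied to this path, shows that the times at which $\mathcal D_k$ occurs almost surely have density zero. Therefore $n^{-1}\sum_{k\leq n}p_k\to0$.

Let $\tilde x_k=\hat x_k(\hat\Lambda_{k-L+1:k})$, which is a function of $Y_{1:k}$. By Lemma \ref{lem:growth}, the sequence $X_k-\tilde x_k$ is tight. Let $g$ be the indicator of the ball with centre $\tilde x_k$ and radius $r/3$. Then $\E\pi_k(f_g)=\PP(|X_k-\tilde x_k|\leq r/3)$. When $|X_k-\tilde x_k|\leq r/3$, Chebyshev's inequality gives $f_g\leq C/r^2$ on the paths with $|e_k|>r$. Hence
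\[
\E\err_{k,N}\geq1-2\PP(|X_k-\tilde x_k|>r/3)-p_k-C/r^2 .
\]
Average over $k$, and let $r\to\infty$.
\end{proof}

\section{Main result}\label{sec:main}

We can now describe the long-time behaviour of the two algorithms.

\begin{thm}\label{thm:main}
Assume Hypotheses \ref{H1} and \ref{H2}.
\begin{enumerate}
\item If $\chi<0$, both filters satisfy, for all $N\geq1$,
\begin{equation}\label{eq:uniform}
\sup_{n\geq1}\E\,\err_{n,N}\leq\frac C{\sqrt N}.
\end{equation}
Moreover $\sup_n\E\Delta_{n,N}^b\leq CN^{-b/2}$ for some $b>0$. One may take $b=1$ if $\sup_n\E|\bar X_n|^q<\infty$ for some $q>2$.
\item If $\chi\geq0$, the bootstrap errors $(\Delta_{n,N})_{n\geq1}$ are not tight, for any $N$.
\item If $\chi>0$ and Hypothesis \ref{H3} holds, the adapted filter satisfies \eqref{eq:uniform}.
\item If $\chi>0$ and Hypotheses \ref{H3} and \ref{H4} hold, the bootstrap filter satisfies, for all $N\geq1$,
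\begin{equation}\label{eq:lost}
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\E\,\err_{k,N}=1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
In the first case, \eqref{eq:uniform} follows from \eqref{eq:reduce} and Lemma \ref{lem:stable}. These also give $\E_N\Delta_{n,N}\leq CM_n\Xi_n/\sqrt N$. By Lemma \ref{lem:drift} and the inequalities of Jensen and Cauchy-Schwarz, we may take $b=s/2$. Under the moment condition, $M_n$ is bounded in $L^q$, and H\"older's inequality with $p=q/(q-1)<2$ allows $b=1$. The other statements are Lemma \ref{lem:nottight}, Lemma \ref{lem:adapted} with \eqref{eq:reduce}, and Lemma \ref{lem:lost}.
\end{proof}

The rate in \eqref{eq:uniform} cannot be improved, by the central limit theorem at $n=1$ for the indicator of a mode. The conditions on the matrices hold almost everywhere, which gives the following consequence.

\begin{cor}\label{cor:generic}
Fix the dimensions, a chain satisfying Hypothesis \ref{H1}, and the parameters $a_\ell$, $\Omega_\ell$, $m_0$, $P_0$. For Lebesgue almost every $(A_\ell,B_\ell,H_\ell)_{\ell\in E}$, one has $U=\{0\}$ and $\chi\neq0$, and the adapted filter satisfies \eqref{eq:uniform}. The bootstrap filter satisfies \eqref{eq:uniform} if $\chi<0$, and \eqref{eq:lost} if $\chi>0$.
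\end{cor}

\begin{proof}
We must show that Hypotheses \ref{H2} to \ref{H4} hold, and that $\chi\neq0$, almost everywhere. A lower bound on the rank of a matrix that is rational in the parameters holds almost everywhere as soon as it holds at one point. We use test points of the form
\[
A_\ell=b_\ell\,\mathrm{diag}(1,\ldots,d),\qquad B_\ell=\epsilon\,\mathbf 1\mathsf e_1^\top,\qquad H_\ell=\mathsf e_1\mathbf 1^\top,
\]
where $\epsilon>0$, the $b_\ell>0$ are distinct, $\mathbf 1$ is the vector of ones, and the $\mathsf e_i$ are coordinate vectors. We write $b_u$ for the product of the $b_\ell$ along $u$.

At such a point, Hypothesis \ref{H2} holds with $L=d$, by Vandermonde's determinant. Write $\prod_{i=1}^d(z-i)=\sum_jp_jz^{j-1}$; all the coefficients $p_1,\ldots,p_{d+1}$ are nonzero. For $|u|=d+1$, after deleting zero rows, $\mathrm{Im}\,\mathcal O_u$ is the hyperplane with normal vector $(p_j/b_{u_{2:j}})_j$. This hyperplane determines the last letter of $u$. Thus $(\mathcal O_u,\mathcal O_w)$ has rank greater than $d$ when the last letters differ, which implies the range condition in Hypothesis \ref{H3}. Invertibility holds almost everywhere. So does irreducibility, because the products $A_\ell^iA_{\ell'}^j$, $0\leq i,j<d$, span all matrices when $A_\ell=\mathrm{diag}(1,\ldots,d)$ and $A_{\ell'}$ is a cyclic permutation.

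We turn to Hypothesis \ref{H4}. Fix words $w,u,w',u'$ as in its statement, with $|w|=T$. Let $\Gamma^0_{w,u}$ be defined by \eqref{eq:Gamma} with the gains $K_j=K^0_{w_j}$, where
\[
K_\ell^0=B_\ell B_\ell^\top H_\ell^\top(H_\ell B_\ell B_\ell^\top H_\ell^\top+\Omega_\ell)^{-1}.
\]
At a test point, $K^0_\ell H_\ell=\epsilon^2k_\ell\mathbf 1\mathbf 1^\top+O(\epsilon^4)$, with $k_\ell=d(\Omega_\ell^{-1})_{11}>0$. Hence
\[
\mathsf e_i^\top\Gamma^0_{w,u}\mathsf e_i=i^T\Bigl\{b_u-b_w-\epsilon^2b_w\sum_{j=1}^Tk_{w_j}\Bigl(\frac{b_{u_{1:j}}}{b_{w_{1:j}}}-1\Bigr)\Bigr\}+O(\epsilon^4).
\]
As $u_1\neq w_1$, we can make the sum positive by taking $b_{u_1}/b_{w_1}$ large. Then $\Gamma_{w,u}^0\mathsf e_i\neq0$ for all $i$ when $\epsilon$ is small. The invariant subspaces of $A_{u'}$ are spanned by coordinate vectors, so the stacked matrix $(\Gamma^0_{w,u}A_{u'}^j)_{0\leq j<d}$ is injective. It is therefore injective almost everywhere, simultaneously for the countably many choices of words.

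Fix parameters with all these properties, and replace each $A_\ell$ by $tA_\ell$, $t>0$. This preserves the properties and adds $\log t$ to $\chi$, so $\chi=0$ for only one $t$. The fixed point $P^{w'}$ is analytic in $t$ by the implicit function theorem. Indeed, by Lemma \ref{lem:kalman}, the differential of $\Phi_{w'}$ at $P^{w'}$ has the form $P\mapsto FPF^\top$, where $F$ has spectral radius less than one. As $t\to0$, $P^{w'}$ stays bounded, since $\Phi_\ell(P)\leq t^2A_\ell PA_\ell^\top+B_\ell B_\ell^\top$. The gains thus converge to the $K_\ell^0$, and $t^{-T}\Gamma_{w,u}(P^{w'})\to\Gamma^0_{w,u}$.

The matrix $(\Gamma_{w,u}(P^{w'})A_{u'}^j)_{0\leq j<d}$ is therefore analytic in $t>0$ and injective for small $t$, hence for all but countably many $t$. We have shown that the set where $\chi=0$ or Hypothesis \ref{H4} fails meets almost every ray $\{(tA,B,H):t>0\}$ in a countable set. By Fubini's theorem in polar coordinates, it has measure zero.
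\end{proof}

\section{Applications to practical models}\label{sec:applis}

In the three examples below, $E$ is finite and Hypothesis \ref{H1} holds.

\subsection{Univariate mixture Kalman model}

The model of \citet{ChoDelRub} has $d=1$, $A_\ell=h(\ell)$, $H_\ell=1$ and $B_\ell>0$. Hypothesis \ref{H2} holds with $L=1$. If $h$ is constant, then $\chi=-\infty$, whatever its value. Otherwise
\[
\chi=\sum_\ell\bar\zeta(\ell)\log|h(\ell)|,
\]
where $\bar\zeta$ is the stationary law of the chain. In particular, the condition $\max|h|<1$ alone gives \eqref{eq:uniform} and $\sup_n\E\Delta_{n,N}\leq C/\sqrt N$.

Suppose that the $h(\ell)$ are distinct and nonzero, and that $\chi>0$. Hypothesis \ref{H3} holds with $T_0=2$, so the adapted filter satisfies \eqref{eq:uniform}. In \eqref{eq:Gamma}, the relative error $\epsilon_j=1-\tilde m_j/x_j$ obeys
\[
\epsilon_j=(1-K_j)\{1-r_j(1-\epsilon_{j-1})\},\qquad r_j=h(w_j)/h(u_j),
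\]
with $0<1-K_j\leq\max_\ell\Omega_\ell/B_\ell^2$. If this maximum is small enough, $|\epsilon_j|$ stays below $\min_{\ell\neq\ell'}|1-h(\ell)/h(\ell')|$, and so $\epsilon_j$ cannot vanish once a wrong mode has been used. Hypothesis \ref{H4} then holds, and the bootstrap filter satisfies \eqref{eq:lost}.

\subsection{Target tracking}

In many tracking models, $A$ and $H$ do not depend on the mode, which selects only the input $a_\ell$ and the noise levels. Then $U=\RR^d$. Under Hypothesis \ref{H2}, the first part of Theorem \ref{thm:main} applies with $b=1$, whatever the spectrum of $A$.

Consider next a turning target with position and velocity $(p,v)\in\mathbb C^2$, whose position is observed. Let
\[
A_\ell(p,v)=(p+b_\ell v,\ \varrho e^{i\vartheta_\ell}v),
\]
where $b_\ell\neq0$, the turn angles $\vartheta_\ell\in(-\pi,\pi)$ are distinct, $0<\varrho\leq1$, and $B_\ell B_\ell^\top$ is positive definite. Hypothesis \ref{H2} holds with $L=2$, the space $U$ is that of positions, and $\chi=\log\varrho$. With any damping $\varrho<1$, the first part of the theorem applies with $b=1$, although the position is not stationary. For the coordinated turn model, $\varrho=1$, the bootstrap errors $\Delta_{n,N}$ are not tight for any $N$.

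\subsection{A model with a sign ambiguity}

The exceptional set in Corollary \ref{cor:generic} contains systems that satisfy Hypothesis \ref{H2}. Let the $\Lambda_n$ be independent uniform signs, and let
\[
X_0=0,\qquad X_n=2X_{n-1}+W_n,\qquad Y_n=\Lambda_nX_n+V_n .
\]
Here $\chi=\log2$, and the range condition in Hypothesis \ref{H3} fails. By symmetry, $\pi_n(\lambda_n=1)=1/2$. One has $m_n=2(1-k_n)m_{n-1}+k_n\lambda_nY_n$ for deterministic $k_n\in[1/2,1)$. The two extensions of a path have weights proportional to $\exp(2\lambda_nm_{n-1}Y_n/\Sigma_n)$.

Run the adapted filter with $N$ fixed. Since $|Y_n|\to\infty$, with probability tending to one every particle whose parent has $|m_{n-1}|>1$ takes the sign of $m_{n-1}Y_n$. All the particles, whatever their parent, then have $|m_n|\geq|Y_n|/2-1$. So, over a window of fixed length ending at $n$, each parent has only one sampled extension, with probability tending to one. At each step, all the draws coincide with conditional probability at least $(2N)^{-N}$. Letting the length of the window grow, we find that all the particles share the same $\lambda_n$ with probability tending to one. Hence $\liminf_n\E\err_{n,N}\geq1/2$ for every $N$.

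\section{Conclusion}

Three questions remain open. First, in the critical case $\chi=0$, we prove only that the bootstrap errors $\Delta_{n,N}$ are not tight. We do not know how either filter behaves there on bounded test functions, and the coordinated turn model makes this case of practical interest. Second, \eqref{eq:lost} gives no estimate of the time at which the signal is lost, which may be very large when $N$ is large. Third, we have used that $E$ is finite, in particular in Lemma \ref{lem:shtarkov}, where the plausible Kalman means are covered by boundedly many balls. For a continuum of modes, the rate of convergence may depend on the tails of the signal.

\end{document}
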